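\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,framed,xspace}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\KL}{KL}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\PH}{\textsf{Pessimistic Hedge}\xspace}
\newcommand{\PB}{\textsf{Planted Batch}\xspace}

\title{From Offline Approximation to Online Learning\\ with the Same Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when an offline approximation algorithm can be turned into an online learner that keeps its ratio $\alpha$ against an adversary. Conversions are known for linear rewards and for algorithms of a special form, such as greedy ones. We show that, in terms of oracle queries, a conversion always exists. Let $\X$ be a finite action set and $T$ the horizon. Any deterministic algorithm that approximately maximizes mixtures of the rewards with $N$ queries yields a learner with $N$ queries per round and $\alpha$-regret $O(\sqrt{T\log|\X|})$. Any bounded-error randomized algorithm yields a learner with $N+1$ queries per round and $\alpha$-regret $O(\sqrt{T}\log|\X|)$. The second result holds even for finite-sum algorithms that query each summand separately, and for these it is tight up to a factor $O(\sqrt{\log T})$. Neither result assumes that the offline algorithm tolerates noise. In particular, submodular maximization under any constraint has the same value-oracle approximation threshold offline and online. Our learners are efficient in queries but not in time. We show that, if one-way functions exist, no general conversion preserves polynomial time.
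\end{abstract}

\section{Introduction}

Many learning systems solve the same combinatorial problem again and again while its objective changes. A recommender selects a slate for each new user, and an advertiser splits a budget for each new day. The feasible actions are too many to enumerate, and the objective is often available only through an oracle, such as a simulator or an experiment. Even for one fixed objective, the most that can usually be found with few oracle calls is an approximate maximizer.

Online learning models the repeated task as a game. The learner commits to an action before it can examine the current objective, and it is compared with the best fixed action for the whole sequence. If the offline problem can only be approximated within a factor $\alpha$, the benchmark is scaled by $\alpha$ and the shortfall is called \emph{$\alpha$-regret} \citep{kkl,sg}. A learner with small $\alpha$-regret gives an offline approximation algorithm. Whether the converse holds is a recurring question in this literature \citep{kkl,hk,rw,niazadeh}.

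For linear rewards the converse is true \citep{kv,kkl}. Beyond them, positive results use the structure of a particular algorithm, for example its greedy steps \citep{sg,rw,niazadeh}, or an inequality that linearizes the objective \citep{hls,pa}. An arbitrary algorithm can be used if it tolerates errors in its oracle and the objectives are i.i.d.\ \citep{nie}. On the negative side, \citet{hk} showed that an exact optimization oracle does not suffice: with action set $\X$, a learner may still need $\widetilde\Omega(\sqrt{|\X|})$ oracle calls.

In this work, we settle the question for query complexity. The oracle of Hazan and Koren hands over an optimum that could not have been found with few evaluations of the objective. We show that whenever the offline algorithm does work by querying the objective, the obstacle disappears. The algorithm may be adaptive and randomized, and it may depend on its answers being exact.

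\paragraph{Our contributions} For an arbitrary known class of bounded objectives on a finite action set $\X$, we prove the following.
\begin{itemize}
\item From a deterministic $N$-query $\alpha$-approximation algorithm for mixtures of the objectives, we obtain \PH, a learner with $N$ queries per round and $\alpha$-regret at most $\sqrt{2T\ln|\X|}$. In general the number of queries cannot be lowered by more than $O(\log|\X|)$.
\item From a bounded-error randomized algorithm that makes $N$ queries to each term of a finite sum, we obtain a learner with $N+1$ queries per round and $\alpha$-regret $O(\sqrt{T}\log|\X|)$. If the offline ratio holds only in expectation, the regret is $\widetilde O((T\log|\X|)^{2/3})$. Both rates are tight up to factors logarithmic in $T$.
\item If one-way functions exist, some problem has a deterministic polynomial-time value-query algorithm with ratio $1-o(1)$, while no polynomial-time learner attains any constant ratio. So running time cannot replace queries in our results.
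\end{itemize}

\section{Preliminaries}

\subsection{Notation}

\paragraph{Actions, Queries and Objectives}
A \emph{problem} consists of a finite set $\X$ of at least two actions, a finite set $\Z\supseteq\X$ of queries, and a possibly infinite class $\F$ of objectives. An objective $f$ assigns to each $z\in\Z$ an answer $f(z)$ in a real vector space. For an action $x$, the answer $f(x)\in[0,1]$ is its reward, and asking for it is a \emph{value query}. The other queries are unrestricted. They may return the value of an infeasible set, a gradient, or the encoding of a demanded bundle. We write
\[
\OPT(f)=\max_{x\in\X}f(x),\qquad L=\ln|\X|,\qquad [k]=\{1,\dots,k\}.
\]
The set of finite convex combinations of members of $\F$ is $\conv(\F)$.

\paragraph{Divergences}
For distributions $P,Q$ on a finite set, let $h^2(P,Q)=\|\sqrt P-\sqrt Q\|_2^2=2-2\sum_\tau\sqrt{P(\tau)Q(\tau)}$. For every event $E$,
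\begin{equation}\label{eq:hell}
\KL(P\|Q)\ \ge\ h^2(P,Q)\ \ge\ \big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2 .
\end{equation}
The first inequality follows from $-\ln u\ge1-u$ and the second from the triangle inequality. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

\subsection{Offline Approximation}

Fix $\alpha\in(0,1]$. An algorithm is \emph{$(\alpha,\varepsilon,\rho)$-approximate} if, on every input with target function $g$, its output $a\in\X$ satisfies
\[
g(a)\ge\alpha\OPT(g)-\varepsilon
\]
with probability at least $\rho>0$. It has \emph{ratio $\alpha$ in expectation} if $\E g(a)\ge\alpha\OPT(g)$ on every input. We consider two kinds of input.

\paragraph{Oracle Algorithms}
An \emph{oracle algorithm} makes at most $N$ adaptive queries to one target $g\in\conv(\F)$. This is the usual model of submodular optimization. Submodular, $k$-submodular, XOS and subadditive functions form convex classes, so $\conv(\F)=\F$ for all of them.

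\paragraph{Batch Algorithms}
A \emph{batch algorithm} has access to $g_1,\dots,g_k\in\F$, and its target is $\bar g=\frac1k\sum_i g_i$. It makes at most $N$ queries to each $g_i$, adaptively and in any order. An oracle algorithm gives a batch algorithm with the same $N$ for every $k$: put each query to all the $g_i$ and average the answers.

\subsection{Online Learning with a Query Budget}

The learner knows $\F$ and the horizon $T$. An adversary fixes $f_1,\dots,f_T\in\F$ in advance. A learner with \emph{budget} $m$ interacts with them as follows.

\begin{framed}
\begin{algorithmic}[1]
\For{$t\gets1,\dots,T$}
\State Choose $x_t\in\X$ and earn $f_t(x_t)$.
\State Make at most $m$ queries to $f_t$. There is no other feedback, and no later access to $f_t$.
\EndFor
\end{algorithmic}
\end{framed}

\noindent The learner may randomize, and its $\alpha$-regret is
\[
\Reg_\alpha(T)=\sup_{f_1,\dots,f_T\in\F}\Big\{\alpha\max_{x\in\X}\sum_{t=1}^Tf_t(x)-\E\sum_{t=1}^Tf_t(x_t)\Big\}.
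\]
We think of $|\X|$ as exponentially large. The Hedge algorithm then needs an exponential budget, and generic bandit algorithms have regret bounds of order $\sqrt{|\X|T}$. Except in Theorem~\ref{thm:time}, we count only queries and place no limit on computation.

\section{Algorithms and Main Results}

\subsection{Deterministic Algorithms via \PH}

We would like to run Hedge over the possible comparators $x\in\X$, but we cannot observe their rewards. Instead, we credit each comparator with the largest advantage that is consistent with what we did observe. Call $\pi=(a,S)$ a \emph{plan} if $a\in\X$, $S\subseteq\Z$ and $|S|\le N$. It prescribes playing $a$ and querying $S$. Define the \emph{deficit}
\begin{equation}\label{eq:deficit}
d_x(\pi,f)=\sup\big\{\alpha f'(x)-f'(a)\ :\ f'\in\F,\ f'=f\text{ on }S\big\}\in[-1,\alpha].
\end{equation}
It is at least $\alpha f(x)-f(a)$, and it is determined by the answers on $S$.

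This bound may be very loose for one objective, but the right plan makes it small on average. Suppose that we knew the distribution of $f$, and let $\pi$ record the output and the queries of the offline algorithm on the mean objective. Replace each $f$ by a worst case $f'$ from \eqref{eq:deficit}. The answers of the mean on $S$ do not change, so the algorithm has the same run and its guarantee still applies. The mean deficit is therefore at most $\varepsilon$. A minimax step removes the need to know the distribution and gives Algorithm~\ref{alg:ph}.

\begin{algorithm}[htb]
\caption{\PH}\label{alg:ph}
\begin{algorithmic}[1]
\Require class $\F$, parameters $N,\alpha,\varepsilon$, horizon $T$
\State $\eta\gets\sqrt{8L/T}/(1+\alpha)$
\For{$t\gets1,\dots,T$}
\State Let $q_t$ be the distribution on $\X$ with $q_t(x)\propto\exp\big(\eta\sum_{s<t}d_x(\pi_s,f_s)\big)$.
\State Choose a distribution $p_t$ on plans with $\E_{\pi\sim p_t}\E_{x\sim q_t}d_x(\pi,f)\le\varepsilon$ for all $f\in\F$.
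\State Draw $\pi_t=(x_t,S_t)\sim p_t$, play $x_t$, and query $f_t$ on $S_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:det}
\emph{\textbf{(Proof in Appendix~\ref{app:det})}}
Suppose that there is a deterministic $(\alpha,\varepsilon,1)$-approximate oracle algorithm with $N$ queries. Then Algorithm~\ref{alg:ph} is well defined, has budget $N$, and satisfies
\[
\E\Big[\alpha\max_{x\in\X}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t)\Big]\le\varepsilon T+(1+\alpha)\sqrt{TL/2}.
\]
This holds even if $f_t$ depends on the learner's moves in earlier rounds.
\end{thm}

The regret does not depend on $N$, and the queries of a round can be made in parallel, however adaptive the offline algorithm is. The order $\sqrt{TL}$ is already necessary for prediction with expert advice \citep{cbl}. The budget is also nearly optimal.

\begin{prop}\label{prop:budget}
\emph{\textbf{(Proof in Appendix~\ref{app:det})}}
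For all integers $m,\ell\ge1$, some problem with $|\X|=2^\ell+1$ has a deterministic $(\frac12,0,1)$-approximate oracle algorithm with $m+\ell+1$ queries, while every learner with budget $m$ has $\Reg_{1/2}(T)\ge T/8$ whenever $(m+1)T\le2^{\ell-4}$.
\end{prop}

\subsection{Randomized Algorithms via \PB}

The argument above fails for a randomized algorithm. The replacement $f'$ depends on the queries, and hence on the random seed, whereas the offline guarantee covers only inputs chosen independently of the seed.

We therefore use the offline algorithm as a statistical test. By minimax duality, we may assume that the sequence of objectives is drawn from a known prior. Let $x^*$ be the best action for the sequence. In a given round, let $\mu$ be the posterior law of $f_t$, and let $\mu_x$ be that law given also $x^*=x$. We play the best action for $\mu$. Suppose that this falls noticeably short of $\alpha$ times the reward of $x$ under $\mu_x$. Then the value attained by the offline algorithm distinguishes a batch drawn from $\mu_x$ from a batch drawn from $\mu$.

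We have only one real objective, and not a batch of them. So we draw $k-1$ objectives from $\mu$ ourselves, plant $f_t$ among them at a random position, and run the offline algorithm. An inequality of \citet{jayram} from communication complexity shows that the one real objective carries an $\Omega(1/k)$ share of the distinguishing power of a whole batch. Thus a round with large regret reveals information about $x^*$, and at most $L$ nats can be revealed in total. Algorithm~\ref{alg:pb} describes this strategy.

\begin{algorithm}[htb]
\caption{\PB (for a known prior)}\label{alg:pb}
\begin{algorithmic}[1]
\Require finitely supported prior on $\F^T$, batch algorithm $\mathcal B$
\For{$t\gets1,\dots,T$}
\State Compute the law of $(f_t,x^*)$ given $O_1,\dots,O_{t-1}$. Let $\mu$ be its first marginal.
\State Play an action $x_t$ that maximizes $\E_{f\sim\mu}f(x)$.
\State Choose a batch size $k\le T$ by rule \eqref{eq:k} in Appendix~\ref{app:rand}.
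\State Draw $i$ uniformly from $[k]$. Set $g_i=f_t$, and draw $g_j\sim\mu$ independently for $j\ne i$.
\State Run $\mathcal B$ on $g_1,\dots,g_k$, and then query the value of its output on every $g_j$.
\State Let $O_t$ consist of $i$ and the transcript of all these queries and answers.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:rand}
\emph{\textbf{(Proof in Appendix~\ref{app:rand})}}
Suppose that, for every batch size $k\le T$, there is an $(\alpha,\varepsilon,\rho)$-approximate batch algorithm with $N$ queries per objective. Then there is a learner with budget $N+1$ and
\[
\Reg_\alpha(T)\le\varepsilon T+26\sqrt{\frac{T L\ln(8|\X|/\rho)}{\rho}}.
\]
Budget $N$ suffices if the batch algorithm itself evaluates its output on every objective.
\end{thm}

For constant $\rho$, the bound is $\varepsilon T+O(L\sqrt T)$. The learner in the theorem needs no prior. It is obtained from Algorithm~\ref{alg:pb} by a nonconstructive minimax argument. Many randomized algorithms are analyzed only in expectation, and for these we get a trade-off between budget and regret.

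\begin{cor}\label{cor:exp}
\emph{\textbf{(Proof in Appendix~\ref{app:cor})}}
Suppose that a batch algorithm with $N$ queries per objective has ratio $\alpha$ in expectation for all $k\le T$. Let $L'=\ln(16|\X|T)$. For every integer $s\ge1$ there is a learner with budget $s(N+1)$ and
\[
\Reg_\alpha(T)=O\Big((LL'/s)^{1/3}\,T^{2/3}+\sqrt{LL'T}\Big).
\]
\end{cor}

\subsection{Limits of the Conversion}

Compared with Theorem~\ref{thm:det}, Theorem~\ref{thm:rand} loses a factor of about $\sqrt{L/\rho}$, and Corollary~\ref{cor:exp} has a worse exponent of $T$. Both losses are necessary for batch algorithms.

\begin{thm}\label{thm:lower}
\emph{\textbf{(Proof in Appendix~\ref{app:lower})}}
Let $m,T\ge1$, $b=\lceil2\log_2(mT)\rceil+11$ and $\ell\ge b^2$ be integers, and let $\rho\in(0,1/12]$. For each statement below, there are a problem with $L=\Theta(\ell)$ and a batch algorithm with three queries per objective for which it holds.
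\begin{enumerate}
\item[(a)] The algorithm is $(\frac12,0,\rho)$-approximate for all batch sizes, and every learner with budget $m$ has
\[
\Reg_{1/2}(T)=\Omega\Big(\min\Big\{T,\ \ell\sqrt{T/(\rho mb)}\Big\}\Big).
\]
\item[(b)] The algorithm has ratio $\frac12$ in expectation for all batch sizes, and every learner with budget $m$ has
\[
\Reg_{1/2}(T)=\Omega\Big(\min\Big\{T,\ (\ell T)^{2/3}/(mb)^{1/3}\Big\}\Big).
\]
\end{enumerate}
\end{thm}

For $m=4$, part (a) matches Theorem~\ref{thm:rand} within a factor $O(\sqrt{\log T})$. Part (b) matches Corollary~\ref{cor:exp} within a factor $O(\log^{1/3}T)$. Our last theorem concerns running time.

\begin{thm}\label{thm:time}
\emph{\textbf{(Proof in Appendix~\ref{app:time})}}
If one-way functions exist, there are problems indexed by $n$, with value queries only, that have the following properties.
\begin{enumerate}
\item[(a)] Actions and objectives have descriptions of length $\poly(n)$, from which rewards are computable in polynomial time.
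\item[(b)] A deterministic $(1-\frac1n,0,1)$-approximate oracle algorithm runs in time $\poly(n)$, counting a query or a comparison of its answer as one step.
\item[(c)] Fix a polynomial $T=T(n)$ and a polynomial-time learner, which may even receive the description of $f_t$ after playing $x_t$. For all large $n$, there is a sequence on which the best action earns $T$ and the learner earns at most $2T/n$ in expectation.
\end{enumerate}
\end{thm}

\section{Applications}

\subsection{Offline and Online Thresholds Coincide}

Together with the standard online-to-batch argument, Theorem~\ref{thm:rand} characterizes the ratios that can be attained online with polynomially many queries.

\begin{cor}\label{cor:equiv}
\emph{\textbf{(Proof in Appendix~\ref{app:cor})}}
For problems indexed by $n$ with $L\le\poly(n)$, the following are equivalent.
\begin{enumerate}
\item[(i)] For all $k$ and $\varepsilon>0$, there is an $(\alpha,\varepsilon,\frac12)$-approximate batch algorithm with $\poly(n,k,1/\varepsilon)$ queries.
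\item[(ii)] For all $T$, there is a learner with budget $\poly(n,T)$ and $\Reg_\alpha(T)\le\poly(n)\sqrt T$.
\item[(iii)] For some constant $c>0$ and all $T$, there is a learner with budget $\poly(n,T)$ and $\Reg_\alpha(T)\le\poly(n)T^{1-c}$.
\end{enumerate}
If $\F$ is convex, they are also equivalent to the following.
\begin{enumerate}
\item[(iv)] For all $\varepsilon>0$, there is an $(\alpha,\varepsilon,\frac12)$-approximate oracle algorithm with $\poly(n,1/\varepsilon)$ queries.
\end{enumerate}
\end{cor}

So, for a convex class, no oracle lower bound can separate the online ratio from the offline one. This conclusion does not require knowing what the best ratio is.

\subsection{Submodular Maximization}

Let $\Z=2^{[n]}$, let $\X\subseteq\Z$ be any family of feasible sets, and let $\F$ consist of the submodular, or the normalized monotone submodular, functions with values in $[0,1]$. Both classes are convex and $L\le n\ln2$. Hence Corollary~\ref{cor:equiv} holds for every constraint.

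Theorem~\ref{thm:det} also gives explicit bounds with polynomial budgets. For monotone functions and sets of size at most $r$, the greedy algorithm \citep{nwf} gives $(1-1/e)$-regret $O(\sqrt{rT\ln(en/r)})$. For unconstrained maximization, the deterministic $\frac12$-approximation of \citet{bf} gives $\frac12$-regret $O(\sqrt{nT})$. These are the orders that \citet{hls} obtained, in polynomial time, by arguments specific to the two problems.

The same theorem covers local search and partial enumeration. For monotone functions under $p\ge2$ matroid constraints, with $p$ and $\delta>0$ fixed, the deterministic $\frac1{p+\delta}$-approximation of \citet{lsv} gives $\frac1{p+\delta}$-regret $O(\sqrt{nT})$. Under a knapsack constraint, the deterministic $(1-1/e)$-approximation of \citet{svi} gives $(1-1/e)$-regret $O(\sqrt{nT})$, and the constraint holds in every round.

\section{Related Work}

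\paragraph{Offline-to-online conversions.}
\citet{kv} converted exact linear optimization into online learning. \citet{kkl} did the same for approximation algorithms, and \citet{garber} and \citet{hhll} reduced the number of oracle calls. For nonlinear rewards, \citet{sg} replaced each greedy step by an experts algorithm, and \citet{rw} treated the double greedy algorithm. The closest general result for adversarial sequences is that of \citet{niazadeh}. It covers greedy algorithms that are robust to local errors and whose steps reduce to Blackwell approachability. Other approaches linearize the objective \citep{hls,pa,ad}, or assume that suitable perturbations can be fed to an exact optimizer \citep{dudik}. Unlike ours, these conversions preserve running time. Theorem~\ref{thm:time} shows that this requires some restriction on the problem or the algorithm.

\paragraph{Weaker adversaries.}
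For i.i.d.\ objectives with bandit feedback, \citet{nie} convert any algorithm that is robust to oracle errors, and \citet{bdl} study local search. \citet{dy} convert algorithms of low average sensitivity when the objectives arrive in random order. We use richer feedback than the bandit results do, but we need neither robustness nor randomness in the sequence.

\paragraph{Approachability and information.}
The proof of Theorem~\ref{thm:det} follows the dual form of approachability \citep{blackwell,bs}. Taking the worst case consistent with the observations is familiar from partial monitoring \citep{rustichini}. The proof of Theorem~\ref{thm:rand} uses the information ratio of \citet{rvr} with minimax duality, as in \citet{bdkp} and \citet{ls}. In the same spirit, \citet{frss} bound adversarial regret by $\log|\X|$ and the decision-estimation coefficient of the convex hull of a model class. That links adversarial learning to stochastic learning with a fresh sample in every round. An offline algorithm is not such a learner, since it returns to the same objectives many times and may need exact answers. Lemma~\ref{lem:round} bridges this gap. Its main tool is Jayram's inequality, which builds on \citet{bjks} and was used by \citet{bgmnw} to prove lower bounds for distributed estimation.

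\paragraph{Separations.}
Theorems~\ref{thm:lower} and~\ref{thm:time} use objectives that reveal a good action for the past but not for the future. This idea goes back to the separation of PAC and mistake-bound learning by \citet{blum}; see also \citet{hk} and \citet{bun}. Theorem~\ref{thm:time} adapts it so that the offline algorithm uses only value queries and works on all mixtures. Proposition~\ref{prop:budget} uses a variant of the secret sharing scheme of \citet{shamir}.

\section{Conclusion}

We showed that every approximation ratio attainable offline with $N$ queries is attainable against an adversary with at most $N+1$ queries per round, at a regret polylogarithmic in the number of actions. We gave nearly matching lower bounds, and we showed that the analogous statement for running time is false if one-way functions exist. Our regret lower bounds for randomized algorithms use the batch model. Whether randomized oracle algorithms allow the smaller regret $O(\sqrt{T\log|\X|})$ remains open.

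\appendix

\section{Proofs of Theorem~\ref{thm:det} and Proposition~\ref{prop:budget}}\label{app:det}

We first show that the distribution $p_t$ in Algorithm~\ref{alg:ph} exists.

\begin{lem}\label{lem:plan}
Under the hypothesis of Theorem~\ref{thm:det}, for every distribution $q$ on $\X$ there is a distribution $p$ on plans such that $\E_{\pi\sim p}\E_{x\sim q}d_x(\pi,f)\le\varepsilon$ for all $f\in\F$.
\end{lem}

\begin{proof}
Take finitely many $g_i\in\F$ and weights $\lambda_i\ge0$ that sum to one. Run the offline algorithm on $g=\sum_i\lambda_ig_i$. Let $a$ be its output, let $S$ be the set of its queries, and put $\pi=(a,S)$.

Choose any $g_i'\in\F$ with $g_i'=g_i$ on $S$. The function $g'=\sum_i\lambda_ig_i'$ lies in $\conv(\F)$ and agrees with $g$ on $S$. The algorithm is deterministic, so by induction on its steps it makes the same queries on $g'$ and again outputs $a$. Hence, for every $x\in\X$,
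\[
\sum_i\lambda_i\big(\alpha g_i'(x)-g_i'(a)\big)=\alpha g'(x)-g'(a)\le\varepsilon .
\]
For fixed $x$, taking the supremum over each $g_i'$ separately gives $\sum_i\lambda_id_x(\pi,g_i)\le\varepsilon$.

There are finitely many plans. Let $C$ be the convex hull of the vectors $(\E_{x\sim q}d_x(\pi,f))_\pi$ over $f\in\F$. We have shown that every point of $C$ has a coordinate at most $\varepsilon$. Thus $C$ is disjoint from the open convex set $\{y:y_\pi>\varepsilon\text{ for all }\pi\}$. A separating hyperplane has a nonzero nonnegative normal. Scale it to a distribution $p$. Then $\langle p,y\rangle\le\varepsilon$ on $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The algorithm is well defined by Lemma~\ref{lem:plan} and because $d_x(\pi_t,f_t)$ depends on $f_t$ only through the observed answers. The deficits lie in an interval of length $1+\alpha$. The standard bound for Hedge \citep[Theorem~2.2]{cbl} therefore gives, on every sample path,
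\[
\max_x\sum_{t=1}^Td_x(\pi_t,f_t)\le\sum_{t=1}^T\E_{x\sim q_t}d_x(\pi_t,f_t)+\frac L\eta+\frac{\eta(1+\alpha)^2T}8 .
\]
The left side is at least $\alpha\max_x\sum_tf_t(x)-\sum_tf_t(x_t)$. Given the past and $f_t$, the plan $\pi_t$ has law $p_t$, so each term of the sum on the right has expectation at most $\varepsilon$. The last two terms add up to $(1+\alpha)\sqrt{TL/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
The actions are the strings in $\{0,1\}^\ell$ and a safe action. There is an objective for each $y\in\{0,1\}^\ell$ and $\xi\in\mathbb Z^m$. It pays $1$ to $y$, $1/4$ to the safe action, and $0$ to all other actions. There are $m+\ell$ further queries $z\in[m+\ell]$, with answers
\[
\sum_{i=1}^m\xi_iz^{i-1}+\sum_{i=1}^\ell y_iz^{m+i-1}.
\]
Given a mixture, the offline algorithm makes these $m+\ell$ queries and recovers the mean of $y$ by interpolation. It rounds the coordinates, queries the resulting string, and returns the better of that string and the safe action. If some string has weight above $1/2$, rounding finds it and the output is optimal. Otherwise $\OPT\le1/2$ and the safe action suffices.

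For the lower bound, draw $y$ uniformly once, and draw $\xi$ uniformly from $[B]^m$ afresh in each round. On any $m$ distinct points $z_1,\dots,z_m$, the second sum agrees with its remainder modulo $\prod_j(z-z_j)$. This remainder has degree below $m$ and integer coefficients that do not depend on $B$. So deleting the second sum changes the joint law of these $m$ answers by $o(1)$ in total variation as $B\to\infty$. The learner has finitely many possible lists of moves over the $T$ rounds. Given $y$, the probability of each list therefore also changes by $o(1)$.

After the deletion, the learner's view is independent of $y$ until it first plays or queries $y$. This happens with probability at most $(m+1)T2^{-\ell}\le1/16$. For large $B$, the learner thus ever plays $y$ in the original game with probability at most $1/8$. It earns at most $3T/8$ in expectation, while half the optimum is $T/2$.
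\end{proof}

\section{Proof of Theorem~\ref{thm:rand}}\label{app:rand}

We need three lemmas. Lemma~\ref{lem:jayram} compares changing all the inputs of a query algorithm with changing one. It is due to \citet{jayram}, and we include its short proof. Lemma~\ref{lem:round} bounds the regret of a round by the information gained in it. Lemma~\ref{lem:minimax} is the minimax step.

\begin{lem}\label{lem:jayram}
Let $k$ be a power of two, and let $\mu,\mu'$ be finitely supported distributions on $\F$. Fix a randomized algorithm that makes a bounded number of queries to $g_1,\dots,g_k$. For $S\subseteq[k]$, let $P_S$ be the law of its transcript when the $g_i$ are independent, with law $\mu'$ for $i\in S$ and law $\mu$ otherwise. Then
\[
h^2(P_\emptyset,P_{[k]})\le4\sum_{i=1}^kh^2(P_\emptyset,P_{\{i\}}).
\]
\end{lem}

\begin{proof}
For a transcript $\tau$, let $C_i(\tau)$ be the set of objectives consistent with the answers given by $g_i$. Let $c(\tau)$ be the probability that the algorithm makes the moves in $\tau$ when it is fed the answers in $\tau$. Then
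\[
P_S(\tau)=c(\tau)\prod_{i\in S}\mu'(C_i(\tau))\prod_{i\notin S}\mu(C_i(\tau)).
\]
For disjoint $S,S'$ it follows that $P_SP_{S'}=P_\emptyset P_{S\cup S'}$ pointwise, and hence $h^2(P_S,P_{S'})=h^2(P_\emptyset,P_{S\cup S'})$.

Let $S_1,\dots,S_r$ partition $[k]$, with $r$ even, and put $w_i=\sqrt{P_{S_i}}-\sqrt{P_\emptyset}$. Then
\[
\sum_{i<j}h^2(P_\emptyset,P_{S_i\cup S_j})=\sum_{i<j}\|w_i-w_j\|^2=r\sum_i\|w_i\|^2-\Big\|\sum_iw_i\Big\|^2\le r\sum_ih^2(P_\emptyset,P_{S_i}).
\]
A uniformly random perfect matching of $[r]$ contains each pair with probability $1/(r-1)$. So the parts can be merged in pairs in such a way that $\sum_ih^2(P_\emptyset,P_{S_i})$ grows by a factor of at most $r/(r-1)$. Start from singletons and merge until one part remains. The total factor is at most $4$, because $\prod_{j\ge1}(1-2^{-j})\ge\frac12(1-\sum_{j\ge2}2^{-j})=\frac14$.
\end{proof}

Now consider one round. Let $(f,x^*)$ be a finitely supported random pair in $\F\times\X$. Let $\mu$ be the law of $f$, and let $\mu_x$ be its law given $x^*=x$, for $x$ of positive probability. Define
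\[
v=\max_{a\in\X}\E f(a),\qquad \Delta_x=\alpha\,\E_{g\sim\mu_x}g(x)-\varepsilon-v,\qquad \Lambda=\ln\frac{8|\X|}\rho,\qquad\theta_k=\sqrt{\frac{2\Lambda}k}.
\]
Let $K$ be the largest power of two with $K\le T$. The batch size in Algorithm~\ref{alg:pb} is
\begin{equation}\label{eq:k}
\text{a value }k\in\{1,2,4,\dots,K\}\text{ that maximizes }\theta_k^2\Pr(\Delta_{x^*}\ge\theta_k).
\end{equation}

\begin{lem}\label{lem:round}
Let $O=(i,\tau)$ be the observation obtained by planting $f$ in a batch of size \eqref{eq:k}, as in Algorithm~\ref{alg:pb}. Then
\[
\alpha\,\E f(x^*)-v\le\varepsilon+2\sqrt{\Lambda/T}+16\sqrt{2\Lambda\,I(x^*;O)/\rho}.
\]
\end{lem}

\begin{proof}
Let $k$ be the chosen batch size. Let $P^x_S$ be the transcript laws of Lemma~\ref{lem:jayram} with $\mu'=\mu_x$, for the algorithm that runs $\mathcal B$ and then evaluates its output $a$ on all $k$ objectives. The law $P_\emptyset$ does not depend on $x$. The transcript determines $\bar g(a)$, and hence the event
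\[
E=\{\bar g(a)\ge v+\theta_k/2\}.
\]

Under $P_\emptyset$, every fixed action has mean reward at most $v$. Hoeffding's inequality and a union bound over the actions give
\[
P_\emptyset(E)\le|\X|e^{-k\theta_k^2/2}=\rho/8 .
\]
Now let $\Delta_x\ge\theta_k$, and draw the whole batch from $\mu_x$. The mean of $\alpha\bar g(x)-\varepsilon$ is $v+\Delta_x\ge v+\theta_k$. By Hoeffding's inequality, this variable is at least $v+\theta_k/2$ with probability at least $1-e^{-\Lambda}\ge1/2$. On every such batch, $\mathcal B$ succeeds with probability at least $\rho$, and its success implies $E$. Hence $P^x_{[k]}(E)\ge\rho/2$. By \eqref{eq:hell},
\[
h^2(P_\emptyset,P^x_{[k]})\ge\big(\sqrt{\rho/2}-\sqrt{\rho/8}\big)^2=\rho/8\qquad\text{whenever }\Delta_x\ge\theta_k .
\]

In the planted experiment, $i$ is independent of $(f,x^*)$. Given $i$ and $x^*=x$, the transcript has law $P^x_{\{i\}}$. Given $i$ alone, it has law $P_\emptyset$, since $f\sim\mu$. Using \eqref{eq:hell} and Lemma~\ref{lem:jayram}, we get
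\begin{align*}
I(x^*;O)&=\sum_x\Pr(x^*=x)\,\frac1k\sum_{i=1}^k\KL\big(P^x_{\{i\}}\,\|\,P_\emptyset\big)\\
&\ge\frac1{4k}\sum_x\Pr(x^*=x)\,h^2(P_\emptyset,P^x_{[k]})\ \ge\ \frac{\rho}{32k}\Pr(\Delta_{x^*}\ge\theta_k).
\end{align*}
Write $\sigma^2$ for the maximum in \eqref{eq:k}. Since $\theta_k^2=2\Lambda/k$, this says that
\begin{equation}\label{eq:sigma}
\sigma^2\le64\Lambda\,I(x^*;O)/\rho .
\end{equation}

It remains to bound $\E\Delta_{x^*}$ in terms of $\sigma$. Since $\theta_1>1$, every $\theta\in[\theta_K,1]$ satisfies $\theta_j\le\theta<\sqrt2\,\theta_j$ for some $j\in\{2,4,\dots,K\}$. Therefore $\Pr(\Delta_{x^*}\ge\theta)\le\sigma^2/\theta_j^2\le2\sigma^2/\theta^2$. As $\Delta_{x^*}\le1$,
\[
\alpha\,\E f(x^*)-v-\varepsilon=\E\Delta_{x^*}\le\theta_K+\int_0^\infty\min\{1,2\sigma^2/\theta^2\}\,d\theta=\theta_K+2\sqrt2\,\sigma .
\]
Finally, $K>T/2$ gives $\theta_K\le2\sqrt{\Lambda/T}$, and \eqref{eq:sigma} completes the proof.
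\end{proof}

\begin{lem}\label{lem:minimax}
Suppose that, for every finitely supported prior on $\F^T$, some learner with budget $m$ has expected $\alpha$-regret at most $R$ under that prior. Then some learner with budget $m$ has $\Reg_\alpha(T)\le R$.
\end{lem}

\begin{proof}
We may assume that learners make exactly $m$ queries per round. A history is a list of the learner's moves (actions and queries) and the answers between them, ending with a move. Describe a learner by the numbers $r(H)$, where $r(H)$ is the probability that it makes the moves of the history $H$ when it is fed the answers of $H$. These numbers satisfy $r(\emptyset)=1$. Moreover, for every nonterminal $H$ and every answer to its last move (if that move is a query), the values of $r$ on the extensions by one move sum to $r(H)$. Conversely, every nonnegative solution of these equations describes a learner, which picks each move with probability equal to the corresponding ratio.

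Each equation has finitely many terms, since $\Z$ is finite. By Tychonoff's theorem, the solutions form a compact convex set $\mathcal K$ in the product topology. Only finitely many histories are consistent with a given sequence of objectives. So the expected regret on that sequence is a continuous affine function on $\mathcal K$.

Take any $j$ sequences. Their regret vectors, as the learner ranges over $\mathcal K$, form a compact convex subset of $\mathbb R^j$. If this set missed $(-\infty,R]^j$, strict separation would give a prior on the $j$ sequences under which every learner has regret above $R$. Hence some learner has regret at most $R$ on all $j$ sequences. By the finite intersection property, one learner has regret at most $R$ on every sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Fix a finitely supported prior, and let $x^*$ maximize $\sum_tf_t(x)$, with ties broken in a fixed way. Run Algorithm~\ref{alg:pb}, acting arbitrarily after answers that are impossible under the prior. It makes at most $N+1$ queries to $f_t$, and the last one is redundant if $\mathcal B$ has already made it. It answers the queries to the other $g_j$ itself.

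Apply Lemma~\ref{lem:round} to the law of $(f_t,x^*)$ given $O_1,\dots,O_{t-1}$, and let $I_t$ be the resulting mutual information. The conditional mean of $f_t(x_t)$ is $v$, and the chain rule gives $\sum_t\E I_t=I(x^*;O_1,\dots,O_T)\le L$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E\sum_{t=1}^T\big(\alpha f_t(x^*)-f_t(x_t)\big)&\le\varepsilon T+2\sqrt{\Lambda T}+16\sqrt{2\Lambda/\rho}\,\sum_{t=1}^T\E\sqrt{I_t}\\
&\le\varepsilon T+2\sqrt{\Lambda T}+16\sqrt{2\Lambda LT/\rho}.
\end{align*}
Since $L\ge\ln2$ and $\rho\le1$, this is at most $\varepsilon T+26\sqrt{\Lambda LT/\rho}$. Lemma~\ref{lem:minimax} removes the prior.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:exp} and~\ref{cor:equiv}}\label{app:cor}

Both proofs use the following fact. If $Y\in[0,1]$ and $0<\varepsilon\le1$, then
\begin{equation}\label{eq:markov}
\Pr(Y\ge\E Y-\varepsilon)\ge\varepsilon .
\end{equation}
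This is trivial if $\E Y\le\varepsilon$. Otherwise it follows from $\E Y\le(\E Y-\varepsilon)+\Pr(Y\ge\E Y-\varepsilon)$.

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Let $\varepsilon=(LL'/(sT))^{1/3}$. If $\varepsilon\ge1$, the bound is trivial. Otherwise run the batch algorithm $s$ times, evaluate each output on all objectives, and keep the best. This takes $s(N+1)$ queries per objective. By \eqref{eq:markov}, the result is $(\alpha,\varepsilon,\rho)$-approximate with $\rho=\frac12\min\{1,s\varepsilon\}\le1-(1-\varepsilon)^s$. Since $LL'\ge1$, we have $\rho\ge1/(2T)$, so $\ln(8|\X|/\rho)\le L'$. Theorem~\ref{thm:rand} gives
\[
\Reg_\alpha(T)\le\varepsilon T+26\sqrt2\,\max\Big\{\sqrt{LL'T},\ \sqrt{LL'T/(s\varepsilon)}\Big\}.
\]
The second term in the maximum equals $\varepsilon T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Theorem~\ref{thm:rand} with $\varepsilon=1/\sqrt T$ shows that (i) implies (ii). Clearly (ii) implies (iii), and (iv) implies (i).

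Assume (iii), let $\varepsilon\le1$, and choose $T=\poly(n,1/\varepsilon)$ with $\Reg_\alpha(T)\le\varepsilon T/2$. Given a batch, feed the learner $T$ independent uniform draws from it, and output $a=x_t$ for a uniform $t\in[T]$. Since $x_t$ is independent of the $t$-th draw, $\E\bar g(a)\ge\alpha\OPT(\bar g)-\varepsilon/2$. By \eqref{eq:markov}, the best of $\lceil2/\varepsilon\rceil$ independent runs has value at least $\alpha\OPT(\bar g)-\varepsilon$ with probability at least $1/2$. This proves (i). If $\F$ is convex, (iv) is the case $k=1$ of (i).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The offline algorithm will have two ways to succeed. On a small batch it overfits, using the sign vectors of Lemma~\ref{lem:signs}. On a large batch it may find a key that is good for most of the batch. Neither helps a learner, who must act before seeing the objective.

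\begin{lem}\label{lem:signs}
Let $\ell\ge121$ and $1\le r\le2^\ell$ be integers, and let $W=2^{3\ell}$. There is a list of $2^{8\ell}$ vectors $c\in\{\pm1\}^W$ with two properties. First, each of them has $\frac1W\sum_wc_w\le\frac1{4\sqrt r}$. Second, for all $k\le\ell r$ and $w_1,\dots,w_k\in[W]$, one of them has $\frac1k\sum_ic_{w_i}\ge\frac1{2\sqrt r}$.
\end{lem}

\begin{proof}
Choose the vectors independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $2^{8\ell}e^{-W/(32r)}<1/2$.

Fix $w_1,\dots,w_k$, and let $\lambda$ be their empirical distribution. Split its support into at most $\ell$ groups of size at most $r$. For a group $G$, the sum $Y_G=\sum_{w\in G}\lambda_wc_w$ is symmetric, with $\E Y_G^2\ge\lambda(G)^2/r$ and $\E Y_G^4\le3(\E Y_G^2)^2$. By the Paley--Zygmund inequality, $Y_G\ge\lambda(G)/(2\sqrt r)$ with probability at least $3/32\ge1/16$. The groups are independent, so one random vector serves this tuple with probability at least $2^{-4\ell}$. All the vectors fail with probability at most $\exp(-2^{4\ell})$. There are at most $(W+1)^{\ell r}\le\exp(3\ell^22^\ell)$ tuples, so the second property also fails with probability below $1/2$.
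\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $D=\lfloor\ell/b\rfloor\ge b$ and $U=\lceil6mT/D\rceil\le mT$. Set
\[
r=\lceil12\rho U/\ell\rceil\ \text{ in case (a)},\qquad r=\max\big\{144,\lceil(12U/\ell)^{2/3}\rceil\big\}\ \text{ in case (b)},
\]
and let $\gamma=1/(8\sqrt r)\le1/8$. In both cases $r\le144mT\le2^\ell$.

\paragraph{The problem.}
Let $\mathbb F$ be the field with $2^b$ elements, and identify $[T]$ with a subset of it. An objective is specified by a \emph{secret} $s$, which is a polynomial over $\mathbb F$ of degree below $D$, a \emph{date} $j\in[T]$, a \emph{location} $u\in[U]$, and a \emph{label} $w\in[W]$. There are four kinds of actions.
\begin{itemize}
\item A safe action earns $1/4$.
\item Each sign vector $c$ from Lemma~\ref{lem:signs} earns $(1+c_w)/4$.
\item Each key $(i,y)\in[T]\times\mathbb F$ earns $1/2$ if $i\ge j$ and $y=s(i)$, and $0$ otherwise.
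\item Each polynomial $s'$ of degree below $D$ earns $1/2+2\gamma$ if $s'=s$, and $0$ otherwise.
\end{itemize}
Thus $2^{8\ell}\le|\X|\le2^{9\ell}$. Besides the value queries, one query returns the label, and there is a \emph{probe} for each $u'\in[U]$. The probe \emph{hits} if $u'=u$, and then it returns $(j,s(j))$. Otherwise it returns a blank.

\paragraph{The batch algorithm.}
Ask each objective for its label, and make one independent uniform probe on each. If there are hits, pick one of them uniformly and evaluate the key that it returned on all objectives. Output the best among this key, the safe action and the sign vectors. The values of the sign vectors are known from the labels.

Let $q$ be the largest fraction of the batch that shares one secret. Then
\[
\tfrac12\OPT(\bar g)\le\max\{1/4,\ q(1/4+\gamma)\}.
\]
If $k\le\ell r$, some sign vector earns at least $1/4+\gamma$. If $q\le2/3$, the safe action suffices. In both cases the algorithm always succeeds.

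Suppose that $k>\ell r$ and $q>2/3$. There is a hit with probability $1-(1-1/U)^k\ge\frac12\min\{1,\ell r/U\}$. Given that there is one, the selected objective is uniform in the batch, by symmetry. Sort the $qk$ objectives with the majority secret by increasing date. At least $qk/4\ge k/6$ of them have rank at least $3qk/4$. The key of any of these earns at least $3q/8\ge q(1/4+\gamma)$ on the batch. So such a key is found with probability at least
\[
p=\tfrac1{12}\min\{1,\ell r/U\}.
\]
In case (a) we have $p\ge\rho$, as required. In case (b) we have $p\ge1/\sqrt r=8\gamma$, and the expected value of the output is at least $1/4+p(3q/8-1/4)$. This is at least $q(1/4+\gamma)$ at $q=2/3$ and at $q=1$, and hence in between. So the ratio is $1/2$ in expectation.

\paragraph{The adversary.}
Draw $s$ uniformly. Let $f_t$ have secret $s$, date $t$, and a fresh uniform location and label. Half the optimum is $T(1/4+\gamma)$. Because the label is fresh, the safe action and each sign vector earn at most $1/4+\gamma/2$ in conditional expectation.

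Call a play or value query in round $t$ \emph{lucky} if it names $s$, or if it names a key $(i,s(i))$ with $i\ge t$ that no probe has returned. A key or polynomial that is played earns nothing unless the play is lucky, since earlier probes return only keys with earlier dates. The learner's expected reward is therefore at most $T(1/4+\gamma/2+\beta)$, where $\beta$ is the probability that some move is lucky.

To bound $\beta$, modify the game so that value queries are answered by $0$ on all polynomials and on all keys $(i,y)$ for which no probe has returned $s(i)$. The two games agree until the first lucky move, so $\beta$ is unchanged. Given the past, a round contains a hit with probability at most $m/U$. Hence the probability that $D$ or more rounds contain a hit is at most
\[
\binom TD\Big(\frac mU\Big)^D\le\Big(\frac{emT}{DU}\Big)^D\le2^{-D}\le2^{-b}.
\]
Given the learner's view in the modified game, $s$ is uniform among the polynomials that match the values returned by probes. While fewer than $D$ values are known, every other value $s(i)$ is uniform in $\mathbb F$, so a move is lucky with probability at most $2^{-b}$. There are at most $(m+1)T$ moves. Using $2^b\ge2048(mT)^2$ and $r\le144mT$, we obtain
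\[
\beta\le3mT\,2^{-b}\le\frac{3}{2048\,mT}\le\frac1{32\sqrt r}=\frac\gamma4 .
\]
The regret, averaged over the adversary's choices, is thus at least $\gamma T/4=T/(32\sqrt r)$. Finally, $U\le1+12mTb/\ell$. So $r=O(1+\rho mTb/\ell^2)$ in case (a) and $r=O(1+(mTb/\ell^2)^{2/3})$ in case (b), which gives the two bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

If one-way functions exist, there is a signature scheme that is existentially unforgeable under adaptive chosen-message attack \citep{rompel}. That is, a polynomial-time algorithm that holds the verification key and may request signatures has only negligible probability of producing a valid signature on a message it did not request.

\begin{proof}
Use such a scheme with security parameter $n$, deterministic verification, and keys and signatures of fixed length. A \emph{ticket} is a string $y=(\kappa,j,\sigma)$ made of a verification key, an $n$-bit integer and a signature. It is \emph{valid} if $\sigma$ is accepted as a signature of $j$ under $\kappa$. Order the tickets lexicographically. There is one objective $f_y$ for each valid ticket $y=(\kappa,j,\sigma)$, and there are three kinds of actions.
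\begin{itemize}
\item A safe action earns $1/n$.
\item For each ticket $y'$, the action $\mathsf{compare}(y')$ earns $1/n$ if $y\le y'$, and $0$ otherwise.
\item For each ticket $y'=(\kappa',j',\sigma')$, the action $\mathsf{redeem}(y')$ earns $1$ if $y'$ is valid, $\kappa'=\kappa$ and $j'\ge j$, and $0$ otherwise.
\end{itemize}
Property (a) is immediate.

For (b), a mixture $g$ is given by a distribution on valid tickets, and the $\mathsf{compare}$ actions reveal its distribution function $G$. For each $i\in[n^2]$, use binary search to find the least ticket $y_i$ with $G(y_i)\ge i/n^2$. This ticket has positive mass, so it is valid. Return the best of the safe action and the actions $\mathsf{redeem}(y_i)$.

Let $q$ be the largest mass of one verification key. Then $1/n\le\OPT(g)\le\max\{1/n,q\}$, so we may assume that $q>1/n$. The tickets with that key form an interval, over which $G$ rises from some value $a$ to $a+q$. Let $i$ be the largest integer with $i/n^2\le a+q$. Then $i/n^2>a+q-1/n^2>a$, so $y_i$ lies in the interval. Every ticket of the interval up to $y_i$ rewards $\mathsf{redeem}(y_i)$. This action therefore earns at least
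\[
i/n^2-a>q-1/n^2\ge(1-1/n)\OPT(g).
\]

For (c), generate a key pair with verification key $\kappa$, and let $f_t=f_{y_t}$, where $y_t=(\kappa,t,\sigma_t)$ and $\sigma_t$ is a signature of $t$. This is possible once $T<2^n$. The action $\mathsf{redeem}(y_T)$ earns $T$. A forger can simulate the game by requesting $\sigma_t$ just after the learner plays $x_t$. If $x_t$ earns more than $1/n$, it contains a valid signature of some $j'\ge t$, which has not yet been requested, and the forger stops and outputs it. So this happens with negligible probability. For large $n$, the learner's expected reward is thus at most $2T/n$, and by averaging the same bound holds for some fixed sequence.
\end{proof}

\end{document}
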